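# Anchored Context Normalization: Recovering Well-Spread Linear Structure at Any Inlier Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a permutation invariant network must be to estimate an essential matrix when only a fraction $\alpha$ of the correspondences is correct.

A deterministic, continuous network that accepts clouds of all sizes and communicates only through global pooling needs $\Omega(\alpha^{-5/2})$ pooled channels. This holds at any depth, even for exact inliers and outliers of bounded density.

We then let each correspondence act as an *anchor* that computes its own weights for the others. An explicit network of this kind, of size $O(\log(1/\alpha)\log(1/\varepsilon))$ at noise level $\varepsilon$, produces an accurate hypothesis at nine tenths of the inlier anchors. The outliers are arbitrary. The inliers must be well spread, which requires a number of them that is a large power of $1/\alpha$.

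With several anchors, the mechanism also gives an algorithm in high dimension. It recovers a $d$-dimensional subspace of $\mathbb R^n$, with $d/n$ bounded away from one, in randomized polynomial time at every constant inlier ratio, given polynomially many exact points in general position.

## 1. Introduction

Estimating the geometry of two views from putative matches is a basic step in localization and reconstruction, and most matches may be wrong. At inlier ratio $\alpha$, RANSAC [2] with the five-point solver [3] needs about $\alpha^{-5}$ trials. Learned methods instead treat the matches as a point cloud and reweight them over many layers [6, 7, 8].

In the ZZ-net of Bökman, Kahl and Flinth [1], every point takes a distinguished role in turn and sees the others as a set. We call the distinguished point an *anchor*. In their rotation estimation experiment, a small deep ZZ-net tolerates outliers better than larger networks based on global pooling. They suggest that early units filter out the outliers, and they propose combining such units with the weighted eight-point method.

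Universality theorems do not explain a difference in size. Nor is it clear that one anchor helps with epipolar geometry: an essential matrix has five degrees of freedom, so there is no consistency equation for a pair of matches to test. We show that one anchor changes the required size from polynomial to polylogarithmic in $1/\alpha$.

**Robust fitting.** A correspondence is a point $c=(z,x)$ of $K=\{|z|,|x|\le1\}\subset\mathbb C^2=\mathbb R^4$. With $\tilde z,\tilde x\in\mathbb R^3$ the homogeneous coordinates, put $\psi(c)=\frac12\tilde x\otimes\tilde z$. The epipolar constraint reads $\langle\theta,\psi(c)\rangle=0$, where $\theta\in\mathbb R^9$ is the essential matrix scaled to unit norm. More generally, we consider features $\psi_j\in\mathbb R^n$, $j\in[m]$, with $n\ge2$ and $|\psi_j|\le1$.

A cloud *contains the model* $\theta$ with parameters $(\alpha,\varepsilon,\beta,\sigma)$ if there is a set $I$ of at least $\alpha m$ *inliers* such that:

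1. $|\langle\theta,\psi_j\rangle|\le\varepsilon$ for all $j\in I$.
2. For every unit vector $\vartheta\perp\theta$, at most $\beta|I|$ inliers satisfy $|\langle\vartheta,\psi_j\rangle|<\sigma$.

The second condition is what we mean by *well spread*. It excludes, for instance, scenes with a dominant plane. Nothing is assumed about the other points.

We make three contributions.

- Continuous deterministic networks based on global pooling need $\Omega(\alpha^{-5/2})$ channels to handle arbitrarily large clouds (Theorem 1).
- A continuous anchored network of polylogarithmic size succeeds against arbitrary outliers when $\beta$ is polynomially small in $\alpha$ (Theorem 2). In particular, it solves the instances used in the lower bound (Corollary 4).
- Chains of anchors recover well-spread subspaces in polynomial time at any constant inlier ratio. The dimension is within a factor $1+\gamma$ for arbitrary outliers, and recovery is exact in general position (Theorem 5).

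The results are asymptotic, and Section 4.1 discusses their limitations.

### 1.1 Related work

DeepSets [4], PointNet [5] and networks using context normalization [6, 7] exchange information through global pooling. Wagstaff et al. [9] bound the width of a single pooling layer from below. Zweig and Bruna [10] separate one layer of pooling over points from pooling over pairs, for analytic activations and a specially constructed target. Our lower bound concerns a standard vision task and allows any number of pooling rounds and arbitrary continuous layers.

Our normalization is a regularized form of Tyler's iteration [11], whose fixed point is also known as the Forster transform [12]. Hardt and Moitra [13] and Zhang [14] recover a $d$-dimensional subspace of $\mathbb R^n$ from data in general position when $\alpha>d/n$. For the eight-point method, this means $\alpha>8/9$. Hardt and Moitra also show that improving this threshold on unrestricted inputs is small-set-expansion hard. Recent convergence results for reweighted least squares are in [15].

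Smaller ratios can be handled when the data are randomly perturbed [16], or when the inlier distribution has certifiable moment or anti-concentration bounds [17, 18]. Theorem 5 needs neither assumption.

Several ideas in our proofs come from elsewhere. Sampling near an anchor is the idea of NAPSAC [19]. Partitions in which every hyperplane misses part of the mass come from range searching [20, 21]. The decomposition into normalizable pieces is from [22, 23], and normalization is combined with clustering or filtering in [24, 25]. The lower bound matches moments, as statistical query bounds do [26], and follows Forster's strategy [12] of rescaling before applying a spectral estimate. Here the pooled values are matched exactly.

**Notation.** A *hypothesis* is a positive semidefinite matrix $B$ of trace one. A unit vector $\vartheta$ gives the hypothesis $\vartheta\vartheta^T$, which removes the sign ambiguity. The residuals and the error of $B$ are
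$$r_B(j)=(\psi_j^TB\psi_j)^{1/2},\qquad \operatorname{err}(B)=(1-\theta^TB\theta)^{1/2}.$$
When the error is small, the top eigenvector of $B$ is within $O(\operatorname{err}(B))$ of $\pm\theta$. Note that $\operatorname{err}^2$ is affine in $B$. Logarithms are natural, and $0<\alpha\le\frac12$ throughout.

## 2. Fitting a model at a low inlier ratio

### 2.1 A lower bound for global pooling

A *pooling network* computes scalar *channels* $s_1,\dots,s_F$ in turn, each by one of the rules
$$s_t=\frac1m\sum_j\varphi_t(c_j,s_1,\dots,s_{t-1}),\qquad s_t=\max_j\varphi_t(c_j,s_1,\dots,s_{t-1}).$$
It outputs a hypothesis $\hat B(s_1,\dots,s_F)$. The maps $\varphi_t$ and $\hat B$ are continuous and independent of $m$, and are otherwise arbitrary. This covers mean and max pooling, as well as plain and attentive context normalization with regularized denominators. Channels are counted over all layers.

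The lower bound uses only mild inputs. In Section A.1 we fix a four-parameter family $\theta(\tau)$ of essential matrices. Each comes with a probability measure $\nu_\tau$ that has a smooth density on a patch of its exact correspondences. Let $\mu_0$ be the uniform distribution on $K$. An *$\alpha$-benign scene* with model $\theta(\tau)$ is a probability measure $\mu=\mu_{\rm in}+\mu_{\rm out}$ with
$$\mu_{\rm in}\le2\alpha\nu_\tau,\qquad\mu_{\rm in}(K)\ge\alpha,\qquad\tfrac12\mu_0\le\mu_{\rm out}\le\tfrac32\mu_0 .$$
The cloud consists of $m$ independent draws from $\mu$.

**Theorem 1.** *There are constants $c,\eta_0,\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, and consider a pooling network with at most $c\alpha^{-5/2}$ mean channels and any finite number of max channels. Then there is an $\alpha$-benign scene on which, almost surely, $\operatorname{err}(\hat B)>\eta_0$ for all large $m$.*

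*For fitting affine hyperplanes in $\mathbb R^D$, $D\ge2$, the same holds with $c\alpha^{-(D+1)/2}$ channels and constants depending on $D$.*

The proof is in Section A.1. It adds inliers to $\mu_0$ and removes a slightly blurred copy of them. The difference oscillates so rapidly that, for most models, it barely affects a given small set of channels. A bounded change in the outlier density then cancels the remaining effect exactly.

### 2.2 An anchored architecture

In an *anchored network*, each channel takes one value per anchor $i$:
$$s_t(i)=\frac1m\sum_j\varphi_t\big(c_i,c_j,s_1(i),\dots,s_{t-1}(i)\big).$$
A final layer may pool over the anchors. This is the stabilizer-invariant structure of the weight units in [1]. We use explicit matrix operations in place of their learned layers.

Fix $\alpha$ and $0<\varepsilon\le n^{-1/2}$. With $e_1,\dots,e_n$ the standard basis, let
$$\mathcal A=\Big\{e_p-\tfrac{t}{4n}e_q:\ p\ne q,\ t\in\mathbb Z,\ |t|\le4n\Big\},\qquad b=|\mathcal A|\le9n^3 .$$
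Put
$$L=\Big\lceil6n\log\frac{30}\alpha\Big\rceil,\quad T=\Big\lceil6n\log\frac2{\varepsilon^2}\Big\rceil,\quad Q=(b+1)^n,\quad\beta=\frac1{30(b+1)(2Q)^L},\quad\delta=\alpha\beta. \tag{1}$$
Thus $\beta=\alpha^{O(n^2\log n)}$.

Every anchor $i$ keeps its own weights $w_j$, initially all equal to one. It applies $L$ copies of the following block.

**Normalization step.** Start from $B=\mathrm{Id}/n$ and repeat $T$ times:
$$\Sigma\leftarrow\delta\,\mathrm{Id}+\frac1m\sum_jw_j\frac{\psi_j\psi_j^T+\varepsilon^2\mathrm{Id}}{r_B(j)^2+\varepsilon^2},\qquad B\leftarrow\frac{\Sigma^{-1}}{\operatorname{tr}\Sigma^{-1}}. \tag{2}$$
For $n=9$, the top eigenvector of $B$ is a weighted eight-point solution.

**Output step.** Take the Cholesky factorization $B=A^TA$, and let $h_a=A^Ta/|A^Ta|$ for $a\in\mathcal A$. Output the $b+1$ hypotheses $B$ and $h_ah_a^T$.

**Gating step.** Let $g_a(j)$ be $\langle h_a,\psi_j\rangle/\varepsilon$, clipped to $[-1,1]$. Update
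$$w_j\leftarrow w_j\,\rho_j\,\min_{a\in\mathcal A}\operatorname{ReLU}\big(g_a(i)g_a(j)\big),\qquad\rho_j=\frac{r_B(j)^2}{r_B(j)^2+\varepsilon^2}. \tag{3}$$

The factor $\rho_j$ suppresses points that the current hypothesis already explains. The last factor keeps points that lie on the anchor's side of every cut.

All steps are continuous and permutation equivariant. The number of channels and the number of operations per pair $(i,j)$ are both $\operatorname{poly}(n)\log(1/\alpha)\log(1/\varepsilon)$.

**Theorem 2.** *Suppose that the cloud contains $\theta$ with parameters $(\alpha,\varepsilon,\beta,\sigma)$, where $\beta$ is given by (1). Whatever the outliers are, at least nine tenths of the inlier anchors output a hypothesis with error at most*
$$\eta:=5n\varepsilon/\sigma .$$

*Proof sketch.* The full proof is in Sections A.2 and A.3.

**Step 1: One block.** If no hypothesis is accurate, almost all inliers lie near a hyperplane after normalization. Normalization forces a fixed share of the weight to be suppressed or to lie away from that hyperplane. Cells around the inliers miss this share.

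**Step 2: Many blocks.** The total weight of the cells of unsuccessful inlier anchors therefore decays geometrically, while the weights of those anchors decay much more slowly. After $L$ blocks, this is possible only if there are few such anchors. ∎

## 3. Modifications of the anchored architecture

### 3.1 A single estimate

Arbitrary outliers may form a second model, so a single answer requires a uniqueness assumption. Let $\operatorname{score}(B)$ be the mean over $j$ of $2-r_B(j)/(2\eta)$, with each term clipped to $[0,1]$. Define
$$Y=\frac1m\sum_i\ \sum_{B\text{ output by }i}\operatorname{ReLU}\Big(\operatorname{score}(B)-\frac\alpha2\Big)B,\qquad\hat B=\frac{Y+y\,\mathrm{Id}/n}{\operatorname{tr}Y+y},$$
where $y=\operatorname{ReLU}(\alpha^2/4-\operatorname{tr}Y)$. This output is continuous and permutation invariant.

**Proposition 3.** *In the setting of Theorem 2, suppose that no unit vector $\vartheta$ satisfies $|\langle\vartheta,\psi_j\rangle|\le4\sqrt n\,\eta$ for more than $\alpha m/4$ outliers. Then $\operatorname{err}(\hat B)\le5\sqrt n\,\eta/\sigma$.*

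The two kinds of network can now be compared on the same task.

**Corollary 4.** *For $\alpha\le\alpha_0$ and $0<\eta_1\le\frac12$, there is an anchored network for essential matrices with $O\big(\log\frac1\alpha\log\frac1{\alpha\eta_1}\big)$ channels and operations per pair that has the following property. On every $\alpha$-benign scene, almost surely, its error is at most $\eta_1$ for all large $m$.*

At the constant accuracy $\eta_0$, anchored networks thus need $O(\log^2(1/\alpha))$ channels, whereas pooling networks need $\Omega(\alpha^{-5/2})$. Both statements of this subsection are proved in Section A.4.

### 3.2 Linear cost and rotation equivariance

In Theorem 2 the anchors do not interact. Running only $\lceil4/\alpha\rceil$ uniformly random anchors therefore gives a list containing an accurate hypothesis with probability at least $1-e^{-3.6}$. The cost is then linear in $m$, and the network acts as a one-point solver.

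Independent rotations of the two images act orthogonally on $\psi$, so our assumptions and guarantees hold in every frame. The network itself is not exactly equivariant, because $\mathcal A$ is fixed. A second index can supply the frame, as in [1]. For each $k$, rotate the images so that $z_k$ and $x_k$ are positive reals, compute $\hat B$, and rotate back. Average the results with weights $|z_k||x_k|$. Wherever these weights do not all vanish, the result is exactly equivariant and retains the bound of Proposition 3. The cost becomes cubic in $m$.

## 4. Recovering subspaces in high dimension

The spread required in Theorem 2 is exponential in $n$. We can make it polynomial by drawing a new anchor in each block and gating with the Gram matrix. If $u_j$ are the normalized unit features and $i$ is the anchor, the update is
$$w_j\leftarrow w_j\langle u_i,u_j\rangle^2 .$$
In dimension $N$, this divides the total weight by about $N$. If the inliers span $d$ dimensions, a suitable inlier anchor divides their weight by at most about $d$. The inlier share therefore grows by about $N/d$.

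**Theorem 5.** *Let $0<\alpha,\gamma\le\frac12$. There are a number*
$$\beta_*=(\alpha\gamma/n)^{O(\gamma^{-1}\log(1/\alpha))}$$
*and a randomized algorithm, using $\operatorname{poly}(m,n,1/\beta_*)$ arithmetic operations, with the following guarantees. Let $\psi_j\in\mathbb R^n$, $j\in[m]$, be nonzero, and let a set $I$ of at least $\alpha m$ of them lie in a $d$-dimensional subspace $U$.*

*(i) Suppose that no proper subspace of $U$ contains more than $\beta_*|I|$ inliers. For arbitrary outliers, with probability at least $0.9$, the algorithm outputs a list containing a subspace $V\supseteq U$ with $\dim V\le(1+\gamma)d$.*

*(ii) Suppose that $d$ is given, $n>(1+\gamma)d$ and $|I|\ge n/\beta_*$. Suppose also that every set of at most $n$ points containing at most $d$ inliers is linearly independent. Then the algorithm outputs $U$ with probability at least $0.9$.*

For fixed $\alpha$ and $\gamma$, both the running time and the required number of points are polynomial. Part (ii) thus removes the threshold $\alpha>d/n$ of [13] for data in general position, at the price of more points. The proof is in Section A.5.

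### 4.1 Limitations

The exponent in (1) is not optimized, and for $n=9$ it is in the thousands. Theorem 2 needs on the order of $1/\beta$ inliers, and its error bound is useful only when $\varepsilon\ll\sigma$, where $\sigma$ is typically a power of $\beta$. It is a statement about network size and does not improve on the running time of RANSAC. We report no experiments.

Theorem 1 does not cover networks that use randomness at test time, nearest-neighbor layers, or a separate design for each $m$. We do not know whether its exponent is sharp. Theorem 5 assumes exact inliers and gives no polynomial bound for exact recovery of hyperplanes.

## 5. Conclusions

For well-spread inliers, alternating normalization with gating around one anchor recovers epipolar geometry at any inlier ratio and against arbitrary outliers. The network has polylogarithmic size, which no continuous deterministic pooling network can match on large clouds. The main open problem is to reduce the required number of inliers to a practical level while keeping the layers continuous.

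## References

[1] G. Bökman, F. Kahl, A. Flinth. ZZ-Net: A universal rotation equivariant architecture for 2D point clouds. CVPR, 2022.

[2] M. Fischler, R. Bolles. Random sample consensus. Comm. ACM, 1981.

[3] D. Nistér. An efficient solution to the five-point relative pose problem. IEEE TPAMI, 2004.

[4] M. Zaheer et al. Deep sets. NeurIPS, 2017.

[5] C. Qi, H. Su, K. Mo, L. Guibas. PointNet. CVPR, 2017.

[6] K. M. Yi et al. Learning to find good correspondences. CVPR, 2018.

[7] W. Sun et al. ACNe: Attentive context normalization for robust permutation-equivariant learning. CVPR, 2020.

[8] R. Ranftl, V. Koltun. Deep fundamental matrix estimation. ECCV, 2018.

[9] E. Wagstaff et al. On the limitations of representing functions on sets. ICML, 2019.

[10] A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.

[11] D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist., 1987.

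[12] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.

[13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.

[14] T. Zhang. Robust subspace recovery by Tyler's M-estimator. Information and Inference, 2016.

[15] G. Lerman, K. Li, T. Maunu, T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533.

[16] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019.

[17] P. Raghavendra, M. Yau. List decodable subspace recovery. COLT, 2020.

[18] A. Bakshi, P. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. SODA, 2021.

[19] D. Myatt et al. NAPSAC: High noise, high dimensional robust estimation. BMVC, 2002.

[20] A. Yao, F. Yao. A general approach to d-dimensional geometric queries. STOC, 1985.

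[21] P. Agarwal, J. Matoušek, M. Sharir. On range searching with semialgebraic sets II. SIAM J. Comput., 2013.

[22] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning. FOCS, 2020.

[23] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS, 2021.

[24] Z. Dvir, S. Saraf, A. Wigderson. Breaking the quadratic barrier for 3-LCCs over the reals. STOC, 2014.

[25] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. Preprint.

[26] I. Diakonikolas et al. Statistical query lower bounds for list-decodable linear regression. NeurIPS, 2021.

[27] D. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

[28] E. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[29] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in n variables. Math. USSR-Izv., 1973.

[30] D. Dadush, A. Ramachandran. Strongly polynomial frame scaling to high precision. SODA, 2024.

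## A. Proofs

### A.1 Proof of Theorem 1

Constants in this section depend only on the family of models.

**The family.** Write $c=(u,v,u',v')$, $D=4$, and
$$E(\tau)=[e_1+\tau_1e_2]_\times\exp\big([(\tau_2,\tau_3,\tau_4)]_\times\big),\qquad\Phi(\tau,c)=\tilde x^TE(\tau)\tilde z .$$
Let $\theta(\tau)$ be $E(\tau)$ scaled to unit norm. At $\tau=0$, the function $\Phi$ and its four $\tau$-derivatives are
$$v-v',\qquad u'-u,\qquad-(1+vv'),\qquad uv',\qquad u .$$
The first vanishes at $c_0=(-\frac12,0,0,0)$. Their first-order Taylor polynomials at $c_0$ are $v-v'$, $u'-u$, $-1$, $-v'/2$ and $u$, which are linearly independent. This is the condition of *nonvanishing rotational curvature*.

For hyperplanes, take $K$ to be the unit ball in $\mathbb R^D$, $\psi(c)=(c,1)/\sqrt2$ and $c_0=0$. With coordinates $c=(t,y)\in\mathbb R^{D-1}\times\mathbb R$, take $\Phi=y-\tau_D-\sum_{p<D}\tau_pt_p$. The same condition holds.

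For $\tau$ in a small cube $\mathcal T$ around $0$, the set $\Phi(\tau,\cdot)=0$ is near $c_0$ a graph over the first $D-1$ coordinates. Fix a smooth probability density on these coordinates, supported close to those of $c_0$. Let $\nu_\tau$ be its lift to the graph, and put $Rf(\tau)=\int f\,d\nu_\tau$. Give $\mathcal T$ the uniform probability measure.

The smoothing theorem for generalized Radon transforms [28, Ch. XI, §3.1] states that a localized averaging operator with nonvanishing rotational curvature maps $L^2$ to the Sobolev space $H^{(D-1)/2}$. The hypothesis is symmetric in $\tau$ and $c$. Applying the theorem to the adjoint gives
$$\|Rf\|_{L^2(\mathcal T)}\le C\|f\|_{H^{-(D-1)/2}}\le C\|f\|_{L^2}. \tag{4}$$
The linear independence above also shows that $\tau\mapsto\pm\theta(\tau)$ is an embedding, after shrinking $\mathcal T$.

**Step 1: Blurring.** Let $k$ be a smooth even function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,D$. Write $k_\Delta=\Delta^{-D}k(\cdot/\Delta)$. For small $\Delta$, we have $\nu_\tau*k_\Delta=p_\tau\mu_0$ with $|p_\tau|\le C_1/\Delta$. Choose $\Delta=8C_1\alpha$, so that $2\alpha|p_\tau|\le\frac14$.

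For $f$ continuous on $K$ and extended by zero, put
$$H_\tau(f)=\int f\,d\nu_\tau-\int fp_\tau\,d\mu_0=R(f-f*k_\Delta)(\tau).$$
The Fourier transform of $k$ satisfies $|1-\hat k(\xi)|\le C|\xi|^{(D-1)/2}$. Hence (4) and Plancherel's theorem give
$$\mathbb E_\tau H_\tau(f)^2\le C\alpha^{D-1}\|f\|_{L^2(\mu_0)}^2 . \tag{5}$$

**Step 2: A basis for the channels.** Evaluate the network on a probability measure by integrating in the mean channels and maximizing over the support in the max channels. For independent samples, each channel converges almost surely to this value. This follows by induction from uniform continuity on compact sets, the law of large numbers, and density of the sample in the support.

Let $s^0$ be the channel values for $\mu_0$. Let $\mathcal W$ be the span of the constant function and the functions $\varphi_t(\cdot,s^0_1,\dots,s^0_{t-1})$ of the mean channels. Write $N=\dim\mathcal W$.

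By Lewis' theorem [27], $\mathcal W$ has a basis $f_1,\dots,f_N$ such that, with $\Lambda=(\sum_pf_p^2)^{1/2}$, the functions $f_p/\sqrt\Lambda$ are orthonormal in $L^2(\mu_0)$. Here $\Lambda>0$, since $1\in\mathcal W$, and $\int\Lambda\,d\mu_0=N$. For $f=\sum a_pf_p$ we have $|f|\le|a|\Lambda$, and therefore
$$|a|^2=\int f^2/\Lambda\,d\mu_0\le|a|\,\|f\|_{L^1(\mu_0)} . \tag{6}$$

Let $\zeta=\min(1,C_2N/\Lambda)$. By Markov's inequality, $\|1-\zeta\|_{L^2(\mu_0)}^2\le1/C_2$. For a large enough constant $C_2$, (4) shows that $\int\zeta\,d\nu_\tau\ge\frac12$ for at least three quarters of all $\tau$.

Moreover, $\sum_p\|\zeta f_p\|_2^2=\int\zeta^2\Lambda^2\,d\mu_0\le C_2N^2$. By (5), at least three quarters of all $\tau$ satisfy $\sum_pH_\tau(\zeta f_p)^2\le C\alpha^{D-1}N^2$.

Let $\mathcal T'$ be the set where both properties hold. It has measure at least $\frac12$. For $\tau\in\mathcal T'$ and $f\in\mathcal W$, Cauchy–Schwarz and (6) give
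$$2\alpha|H_\tau(\zeta f)|\le C\alpha^{(D+1)/2}N\|f\|_1\le\tfrac14\|f\|_1 ,$$
provided that the constants $c$ and $\alpha_0$ of the theorem are small enough.

**Step 3: Exact cancellation.** By Hahn–Banach, there is a function $q_\tau$ with $|q_\tau|\le\frac14$ such that $\int fq_\tau\,d\mu_0=2\alpha H_\tau(\zeta f)$ for all $f\in\mathcal W$. Define
$$\mu_\tau=2\alpha\zeta\nu_\tau+(1-2\alpha\zeta p_\tau-q_\tau)\mu_0 .$$
This measure has the same integrals as $\mu_0$ on $\mathcal W$. In particular it has mass one, and it is an $\alpha$-benign scene with support $K$. By induction on $t$, all its channel values equal $s^0$. The limiting output $\hat B$ is therefore the same for all $\tau\in\mathcal T'$.

Since $\mathcal T'$ has measure at least $\frac12$, it contains two parameters whose models satisfy $|\langle\theta,\theta'\rangle|\le1-c'$ for a constant $c'>0$. We have $\theta^T\hat B\theta+\theta'^T\hat B\theta'\le1+|\langle\theta,\theta'\rangle|$, so one of the two squared errors is at least $c'/2$. Take $\eta_0=\sqrt{c'}/2$. ∎

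### A.2 Properties of one block

**Lemma 6.** *Suppose that the cloud contains $\theta$ with parameters $(\alpha,\varepsilon,\beta,\sigma)$, and let $B$ be a hypothesis. Every inlier satisfies $r_B(j)\le\operatorname{err}(B)+\varepsilon$. All but at most $\beta|I|$ inliers satisfy*
$$r_B(j)\ge\sigma\operatorname{err}(B)/\sqrt n-\varepsilon .$$

*Proof.* The trace of $B$ on $\theta^\perp$ is $\operatorname{err}(B)^2$. The first claim follows by splitting $\psi_j$ along $\theta$ and $\theta^\perp$.

For the second, diagonalize $B=\sum_p\lambda_pv_pv_p^T$. Write $v_p=a_p\theta+t_p\vartheta_p$ with $t_p\ge0$ and $\vartheta_p\perp\theta$ a unit vector. Since $\sum_p\lambda_pt_p^2=\operatorname{err}(B)^2$, some $p$ has $\sqrt{\lambda_p}\,t_p\ge\operatorname{err}(B)/\sqrt n$. Every inlier with $|\langle\vartheta_p,\psi_j\rangle|\ge\sigma$ then satisfies $r_B(j)\ge\sqrt{\lambda_p}(t_p\sigma-\varepsilon)$, which gives the claim. ∎

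**Lemma 7.** *Let $B=A^TA$ result from the normalization step with weights $w_j\ge0$. Put $W=\frac1m\sum_jw_j$ and $u_j=A\psi_j/|A\psi_j|$. For every unit vector $e$,*
$$\frac1m\sum_jw_j\rho_j\big(1-\langle e,u_j\rangle^2\big)\le\Big(1-\frac1{2n}\Big)(W+\delta).$$
*Terms with $\psi_j=0$ are read as zero.*

*Proof.* Let $M$ be the random matrix that equals $\psi_j\psi_j^T+\varepsilon^2\mathrm{Id}$ with probability $w_j/(m(W+\delta))$, and $\varepsilon^2\mathrm{Id}$ with probability $\delta/(W+\delta)$. Then $M\succeq\varepsilon^2\mathrm{Id}$ and $\operatorname{tr}M\le2$. For positive definite $S$, define
$$G(S)=n\,\mathbb E\frac M{\operatorname{tr}(S^{-1}M)},\qquad f(S)=\log\det S+n\,\mathbb E\log\operatorname{tr}(S^{-1}M).$$
Let $S_0=\mathrm{Id}$ and $S_{t+1}=G(S_t)$. The map $G$ is homogeneous of degree one, so $B$ is a multiple of $S_T^{-1}$. It also preserves the semidefinite order. Thus, once $G(S_t)\succeq S_t/2$ holds, it holds for all later $t$.

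The eigenvalues $\lambda_p$ of $S^{-1}G(S)$ are positive and sum to $n$. The ratio $\operatorname{tr}(G(S)^{-1}M)/\operatorname{tr}(S^{-1}M)$ has mean one. Jensen's inequality therefore gives
$$f(G(S))-f(S)\le\sum_p\log\lambda_p=-\sum_p(\lambda_p-1-\log\lambda_p).$$
The right side is less than $-\frac16$ if some $\lambda_p<\frac12$. Now $f(\mathrm{Id})\le n\log2$, while $f\ge n\log\varepsilon^2$ by the AM–GM inequality. There cannot be $T$ such decreases, so $G(S_T)\succeq S_T/2$. Equivalently,
$$\mathbb E\frac{AMA^T}{\operatorname{tr}(BM)}\succeq\frac{\mathrm{Id}}{2n}.$$

Evaluate this quadratic form at $e$. Since $\|A\|\le1$, the term of point $j$ is at most
$$\frac{r_B(j)^2\langle e,u_j\rangle^2+\varepsilon^2}{r_B(j)^2+\varepsilon^2}=1-\rho_j\big(1-\langle e,u_j\rangle^2\big).$$
The term of $M=\varepsilon^2\mathrm{Id}$ is at most one. Rearranging proves the lemma. ∎

**Lemma 8.** *Let $u,u'$ be unit vectors with $\langle a,u\rangle\langle a,u'\rangle>0$ for all $a\in\mathcal A$. For every unit vector $e$,*
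$$|\langle e,u'\rangle|\le|\langle e,u\rangle|+\frac1{4\sqrt n}.$$

*Proof.* The signs for $a=e_p\pm e_q$ show that $u$ and $u'$ have their largest absolute coordinate at the same index $q$. The sign for $a=e_q$ shows that $u_q$ and $u'_q$ have the same sign. For each $p\ne q$, the remaining signs place $u_p/u_q$ and $u'_p/u'_q$ in a common interval of length $1/(4n)$. Hence $u'$ is within $\sqrt n/(4n)$ of the line $\mathbb Ru$. Projecting $u'$ onto this line gives the claim. ∎

### A.3 Proof of Theorem 2

Let $J_0\subseteq I$ be the set of inlier anchors all of whose hypotheses have error greater than $\eta$. We construct sets $J_0\supseteq J_1\supseteq\dots\supseteq J_L$, and partition each $J_l$ into at most $Q^l$ classes, with two properties:

- All anchors of a class have the same weight vector after $l$ blocks.
- This vector gives weight at least $(1-\frac1{16n})^l$ to each member of the class.

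Let $W_l$ be the sum, over these classes, of the mean weights $\frac1m\sum_jw_j$. Initially there is at most one class, and $W_0\le1$.

**Splitting a class.** Consider a class of $J_l$ with weight vector $w$ and mean weight $W$. In the next block, all its anchors compute the same matrix $B=A^TA$ and the same cuts $h_a$. Each of these $b+1$ hypotheses has error greater than $\eta$.

Discard the members that are exceptional in Lemma 6 for one of the hypotheses. There are at most $(b+1)\beta|I|$ of them. Since $\sigma\eta/\sqrt n-\varepsilon\ge4\sqrt n\,\varepsilon$, every remaining member $i$ satisfies
$$r_B(i)\ge4\sqrt n\,\varepsilon,\qquad g_a(i)=\pm1\quad(a\in\mathcal A).$$

Split the remaining members by their sign vectors $(g_a(i))_a$. An arrangement of $b$ hyperplanes in $\mathbb R^n$ has at most $Q$ open cells, so there are at most $Q$ subclasses. By (3), anchors in one subclass have the same new weights. Each member's own weight is multiplied by $\rho_i\ge1-\frac1{16n}$. Both properties are preserved.

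**The weight of the subclasses.** Put $e=A^{-T}\theta/|A^{-T}\theta|$. Since $\|A\|\le1$, we have $|A^{-T}\theta|\ge1$. A remaining member $i$ therefore satisfies
$$|\langle e,u_i\rangle|=\frac{|\langle\theta,\psi_i\rangle|}{|A^{-T}\theta|\,r_B(i)}\le\frac1{4\sqrt n}.$$

Suppose that a point $j$, inlier or not, has positive new weight in the subclass of $i$. Then $u_j$ and $u_i$ have the same nonzero signs on $\mathcal A$. Thus $j$ has positive weight in only one subclass, and Lemma 8 gives $\langle e,u_j\rangle^2\le\frac1{4n}$. Its new weight is at most $w_j\rho_j$. By Lemma 7, the mean weights of the subclasses sum to at most
$$\frac{1-\frac1{2n}}{1-\frac1{4n}}(W+\delta)\le\Big(1-\frac1{4n}\Big)W+\delta .$$

**Counting.** Summing over classes and blocks, and using $\sum_{l<L}Q^l\le Q^L$, we obtain
$$|J_0\setminus J_L|\le Q^L(b+1)\beta|I|$$
and
$$\Big(1-\frac1{16n}\Big)^L\frac{|J_L|}m\le W_L\le\Big(1-\frac1{4n}\Big)^L+Q^L\delta .$$
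We have $(1-\frac1{4n})/(1-\frac1{16n})\le1-\frac3{16n}\le e^{-1/(6n)}$ and $|I|\ge\alpha m$. Consequently,
$$\frac{|J_0|}{|I|}\le Q^L(b+1)\beta+\frac{e^{-L/(6n)}}\alpha+(2Q)^L\beta .$$
By (1), each term is at most $\frac1{30}$. ∎

### A.4 Proofs of Proposition 3 and Corollary 4

*Proof of Proposition 3.* The spread condition forces $\sigma\le1$, so $\varepsilon\le\eta$. By Lemma 6, a hypothesis with error at most $\eta$ has score at least $\alpha$. Theorem 2 then gives $\operatorname{tr}Y\ge0.9\alpha\cdot\alpha/2$. Hence $y=0$, and $\hat B$ is a convex combination of hypotheses with score above $\alpha/2$.

Let $B$ be one of these. More than $\alpha m/2$ points have $r_B(j)<4\eta$. The top eigenvalue of $B$ is at least $1/n$, so these points satisfy $|\langle\vartheta,\psi_j\rangle|<4\sqrt n\,\eta$ for the top eigenvector $\vartheta$. At most $\alpha m/4$ of them are outliers. Since $\beta\le\alpha/4$, more than $\beta|I|$ of them are inliers.

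Lemma 6 now gives $\sigma\operatorname{err}(B)/\sqrt n\le4\eta+\varepsilon\le5\eta$. The bound passes to $\hat B$ because $\operatorname{err}^2$ is affine. ∎

*Proof of Corollary 4.* We use the Remez-type inequality of [29]: on a fixed convex body, a polynomial of degree at most $k$ with unit coefficient norm has modulus at most $t$ on a set of measure at most $Ct^{1/k}$.

Solve $\Phi(\tau,c)=0$ for $v'$ and substitute into $\langle\vartheta,\psi(c)\rangle$. The result is a polynomial of degree at most three in $(u,v,u')$, divided by a denominator of modulus close to one. At $\tau=0$ the substitution is $v'=v$, and the nine entries of $\psi$ become eight distinct monomials. The linear map from $\vartheta$ to the polynomial therefore has kernel exactly $\mathbb R\theta(0)$. For $\mathcal T$ small enough, its coefficient norm is bounded below for all $\tau\in\mathcal T$ and all unit $\vartheta\perp\theta(\tau)$.

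Build the network for inlier ratio $\alpha/2$, with $\beta$ as in (1). For sufficiently small constants $c_1,c_2$, set
$$\sigma=c_1\beta^3,\qquad\varepsilon=c_2\sigma^2\alpha^2\eta_1 .$$
The inlier distribution is at most $2\nu_\tau$. It therefore gives mass at most $\beta/2$ to each slab in the spread condition. The outliers give mass at most $C\sqrt\eta\le\alpha/16$ to each slab in Proposition 3.

Slabs in feature space have finite VC dimension, so their empirical masses converge uniformly, almost surely. For large $m$, Proposition 3 applies and gives error $O(\varepsilon/\sigma^2)\le\eta_1$. Finally, $\log(1/\varepsilon)=O(\log\frac1{\alpha\eta_1})$. ∎

### A.5 Proof of Theorem 5

Put
$$\xi=\frac\gamma{12},\qquad R=\Big\lceil n\log\frac1{\alpha\xi}\Big\rceil,\qquad\pi=\frac{\alpha\xi}{2Rn},\qquad L_*=\Big\lceil\frac4\gamma\log\frac1\alpha\Big\rceil,\qquad\beta_*=\pi^{L_*}.$$

We use the frame scaling algorithm of [30]. Its input is a set of at most $m$ positively weighted nonzero vectors spanning a space of dimension $N$. In $\operatorname{poly}(m,N,\log(1/\xi))$ operations, it returns one of the following:

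- A proper subspace $V'$ carrying more than a fraction $\dim V'/N$ of the weight.
- An invertible map $A$ such that, with $u_j=A\psi_j/|A\psi_j|$, the weighted mean of $u_ju_j^T$ is at most $(1+\xi)\mathrm{Id}/N$.

In the first case, recurse on the points in $V'$. The dimension ratios telescope, so we reach a *piece* that carries at least $1/n$ of the weight and is normalized within its own span. Remove this piece and repeat. After at most $R$ pieces, at most a fraction $\alpha\xi$ of the weight remains.

**The algorithm.** Start with all weights equal to one and perform $L_*$ rounds of the following steps.

1. Decompose the points of positive weight into pieces. Choose a piece uniformly at random and add its span to the list.
2. Draw an anchor $i$ from that piece with probability proportional to its weight.
3. Multiply each weight in the piece by $\langle u_i,u_j\rangle^2$, and set all other weights to zero.

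Repeat the whole procedure $\lceil3/\beta_*\rceil$ times. The weights always lie in $[0,1]$.

**Proof of (i).** Write $w(S)$ for the total weight of a set $S$. Suppose that after $l<L_*$ rounds, the inlier share $a=w(I)/w([m])$ and the inlier weight satisfy
$$a\ge\alpha(1+\gamma/2)^l,\qquad w(I)\ge\pi^l|I|. \tag{7}$$
This holds for $l=0$.

The points outside all pieces carry inlier weight at most $\xi w(I)$. So do, together, the pieces whose inlier weight is less than $\xi w(I)/R$. Among the other pieces, one therefore has inlier share at least $(1-2\xi)a$. It is chosen with probability at least $1/R$.

Its inlier weight is at least $\xi w(I)/R>\beta_*|I|$. It thus contains more than $\beta_*|I|$ inliers, and its span $V$ contains $U$. If $N=\dim V\le(1+\gamma)d$, we are done.

Otherwise, let $P$ be the weighted mean of $u_ju_j^T$ over the inliers of the piece. It has trace one and rank at most $d$, so $\operatorname{tr}P^2\ge1/d$. The anchor is an inlier with probability at least $\alpha/2$. Conditionally on this, $u_i^TPu_i$ lies in $[0,1]$ and has mean $\operatorname{tr}P^2$. It is therefore at least $(1-\xi)/d$ with probability at least $\xi/d$.

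In that event, the inlier weight of the piece is multiplied by at least $(1-\xi)/d$, and its total weight by at most $(1+\xi)/N$. The new inlier share is at least
$$a(1-2\xi)\frac{1-\xi}{1+\xi}(1+\gamma)\ge a(1-4\xi)(1+\gamma)\ge a(1+\gamma/2).$$
The new inlier weight is at least $\xi w(I)/(2Rn)\ge\pi w(I)$.

So, with probability at least $\pi$, a round either lists the required subspace or establishes (7) for $l+1$. But (7) cannot hold for $l=L_*$, since $\alpha(1+\gamma/2)^{L_*}>1$. Each repetition thus succeeds with probability at least $\beta_*$, and all of them fail with probability at most $e^{-3}$.

**Proof of (ii).** Any $d$ inliers are independent, and $\beta_*|I|\ge n$, so (i) applies. The resulting space $V\supseteq U$ is a proper subspace of $\mathbb R^n$. It contains fewer than $n-d$ outliers, since $d$ inliers and $n-d$ outliers would span $\mathbb R^n$.

As $|I|\ge n^2$, we can form $n$ disjoint groups of $d$ points in $V$. One group consists of inliers and spans $U$. Do this for every listed space that contains enough points. Any $d+1$ dependent points are all inliers, so $U$ is the only $d$-dimensional subspace containing more than $d$ of the points. Counting points identifies it. ∎
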